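# Homophilic Minorities in Tolerant Societies: A Threshold for Popularity Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, an agent meets a stranger with probability $\gamma$ and a friend of a friend otherwise. Popularity in this model has been analyzed when all types are tolerant and when all are homophilic. We study the mixed society in which a tolerant majority, with $L$ links per agent, lives beside a fully homophilic minority of proportion $p$, with $K\ge L$ links per agent. If $\gamma(1-\gamma)^2\min\{K/L,L\}$ is large, almost the whole majority ends up following someone in the minority, however small $p$ is. If $(1-\gamma)K/L$ and $p$ are small and $L$ is large, the minority receives a share at most $5p$ of the majority's links. For $K/L\to\kappa>1$ and $L\to\infty$, we find the largest share that the minority can obtain, uniformly in $p$, and show that a non-opportunistic minority obtains it in logarithmic time average. As $p\to0$ this share tends to $((1-\gamma)\kappa-\gamma)_+/(\kappa-\gamma)$, which is positive exactly when $\gamma<\kappa/(\kappa+1)$. The proofs treat the original stochastic process, without a mean-field approximation.

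## I. Introduction

Much of what people follow or cite is found through what they already follow or cite. Communities differ in where this search leads. A reader of an open-minded field is sent on to every other field, while a reader of an insular one is only sent deeper into it. It is natural to ask how attention is divided when the two kinds of community share a network.

The model of Alaa, Ahuja and van der Schaar [1] suits this question because its agents form links one at a time, and each new friend changes whom they meet next. The popularity results of [1] concern societies that are entirely non-homophilic or entirely homophilic. In the first, types play no role. In the second, there are no links between types. In neither can one type gain popularity at the expense of another.

In this paper we combine the two behaviors and ask: *can a homophilic minority of vanishing size keep a non-vanishing share of the links of a tolerant society?* We call this outcome *capture*. The answer involves all four exogenous parameters of [1].

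**1- Type distribution:** the minority has proportion $p$, which may be arbitrarily small.

**2- Homophily:** the minority links only to itself, and the majority ignores types.

**3- Social gregariousness:** a majority agent forms $L$ links, and a minority agent forms $K\ge L$.

**4- Structural opportunism:** a majority agent meets a stranger with probability $\gamma$, and a minority agent does so with probability $\gamma'$.

### A. Preview of the results

**1- Occurrence of capture:** Section III treats finite $K$ and $L$ and every $\gamma'$, including the baseline $\gamma'=\gamma$ of [1]. When the majority is opportunistic and both $L$ and $K/L$ are large enough, the minority's share is bounded below independently of $p$. When opportunism is weak enough, $L$ is large and $p$ is small, the share is at most $5p$.

**2- Extent of capture:** Section IV treats $K=\lfloor\kappa L\rfloor$ with $L$ large. Up to an error that vanishes as $L\to\infty$, the share is at most an explicit function $x^*(p)$ for every $\gamma'$, and equals it for $\gamma'=1$. For $\kappa>1$ the equality holds uniformly in $p$ in logarithmic time average. This gives a sharp threshold at $\gamma=\kappa/(\kappa+1)$.

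### B. Related works

The closest works fall into three groups.

The first concerns *search through friends*. The sequel [2] to [1] reports simulations in which a homophilic group becomes central in a tolerant society. Bramoullé et al. [4] add types to the model of Jackson and Rogers [3] and compute link shares in a mean-field approximation. Their search goes only one step beyond the strangers met. With unbiased search, a group that is met at random with probability $O(p)$ then receives a share $O(p)$.

The second concerns *preferential attachment with types*, where glass ceilings and the visibility of minorities are well studied [5], [6]. Nettasinghe et al. [7] find that a small homophilic group can have more citation power than a large one. Antunes et al. [8] prove that PageRank sampling can find a rare minority that degree-based sampling misses. We know of no result in these two groups in which a vanishing minority receives a non-vanishing share of the links of agents who ignore types.

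The third concerns *condensation*. In PageRank-driven trees with restart probability $\gamma$, the root's degree has a transition at $\gamma=1/2$ [9]. Below it, the root receives a fraction $(1-2\gamma)/(1-\gamma)$ of all links [10], which is the value of our $x^*(0)$ at $\kappa=1$. In those trees each vertex makes one link by a random walk. Here an agent samples uniformly from a growing union of overlapping friend sets, so gregariousness matters and capture extends to $\gamma>1/2$.

Our use of weighted path counts is related to the methods of [10], and exponential clocks go back to [11]. That closed groups trap random surfers is familiar from link spam [12]. Taleb [13] argues informally, through a different mechanism, that intolerant minorities prevail.

## II. Model

### A. Network model

We use the model of [1] with two types. The network starts empty, and agent $t$ is born at date $t=1,2,\dots$. Independently, each agent is a *member* of the minority with probability $p\in(0,1/2]$, and is *tolerant* otherwise. If $v$ links to $w$, then $w$ is a *friend* of $v$, and $v$ *follows* $w$. Links are permanent.

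### B. The meeting process

The *pool* of $v$ is the set of friends of its friends at the end of the previous date, excluding $v$ and its current friends. (The last exclusion is implicit in [1] and explicit in [2].) Agents other than $v$, its friends and its pool are *strangers*.

At each date, every agent that is still searching meets one agent. A tolerant agent meets a uniform stranger with probability $\gamma\in(0,1)$, and a uniform element of its pool with probability
$$\omega=1-\gamma .$$
If one of the two sets is empty, the other is used. Members follow the same rule with $\gamma'\in[0,1]$ in place of $\gamma$. Type-dependent opportunism is allowed in [1] and [2].

### C. Agents' actions

A tolerant agent links to everyone it meets until it has $L\ge2$ friends. A member links only to the members it meets, until it has $K\ge L$ friends. These are the behaviors that [1] associates with homophily indices $0$ and $1$.

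### D. The popularity of the minority

Consider the tolerant agents born by date $t$. Let $X_t$ be the fraction of their links that go to members, and let $Q_t$ be the fraction of them that follow at least one member. If they met only strangers, $X_t$ would tend to $p$.

All proofs are given in the Appendix.

## III. Popularity capture: can a vanishing minority be followed by almost everyone?

**Theorem 1.** *(Opportunism and gregariousness lead to capture)* Let $\mu=KL/(K+L^2)$. For every $\varepsilon>0$ there is $C(\varepsilon)$ with the following property. If $\gamma\omega^2\mu\ge C(\varepsilon)$, then for every $p\in(0,1/2]$ and $\gamma'\in[0,1]$, almost surely,
$$\liminf_{t\to\infty}Q_t\ge1-\varepsilon,\qquad \liminf_{t\to\infty}X_t\ge(1-\varepsilon)\frac{\omega K}{K+L^2}.$$

The quantity $\mu$ is within a factor of two of $\min\{K/L,L\}$. Neither the hypothesis nor the bounds involve $p$, so the average member has on the order of $1/p$ followers.

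The mechanism is contagion within the majority. A tolerant agent who finds one member sees $K$ members through it, and links to several of them. It then exposes its own followers to the minority. Chance meetings with members are needed only to start the process.

**Corollary 1.** *(A very gregarious minority takes almost all opportunistic links)* Fix $\gamma$ and $\varepsilon\in(0,1/2)$. If $L$ is large enough, $K\ge L^2/\varepsilon$ and $p\le\varepsilon$, then for every $\gamma'$, almost surely $\limsup_t|X_t-\omega|\le2\varepsilon$.

The next theorem shows that the contagion does not always sustain itself.

**Theorem 2.** *(Weak opportunism prevents capture)* There is an absolute constant $L_0$ with the following property. If $L\ge L_0$, $\omega\max\{K/L,8\}\le1/500$ and $p\le1/500$, then for every $\gamma'$, almost surely $\limsup_tX_t\le5p$.

Thus both phases occur at finite gregariousness, even when the two types are equally opportunistic.

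## IV. Popularity share: how much can the minority take?

Fix $\gamma\in(0,1)$ and $\kappa\ge1$, and let $K=\lfloor\kappa L\rfloor$. Let $x^*(p)\in[0,1)$ be the larger root of
$$(\kappa-\gamma)x^2-\big(\omega\kappa-\gamma+\gamma p(\kappa-1)\big)x-\gamma p=0. \tag{1}$$
It is continuous on $[0,1/2]$, and
$$x^*(0)=\frac{(\omega\kappa-\gamma)_+}{\kappa-\gamma}.$$
Equation (1) can be rewritten as
$$x=\gamma p+\omega\,\frac{\kappa x+(1-x)x}{\kappa x+1-x}. \tag{2}$$
Informally, the fraction in (2) is the proportion of members in the pool when friend sets do not overlap and each tolerant agent gives a share $x$ of its links to members.

**Theorem 3.** *(A ceiling for every homophilic minority)* For every $\varepsilon>0$ there is $L_0(\gamma,\kappa,\varepsilon)$ such that, for all $L\ge L_0$, $p\in(0,1/2]$ and $\gamma'\in[0,1]$, almost surely
$$\limsup_{t\to\infty}X_t\le x^*(p)+\varepsilon .$$

**Theorem 4.** *(A non-opportunistic minority attains the ceiling)* Let $\gamma'=1$ and $\varepsilon>0$.

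(a) For every $p_0>0$ there is $L_0$ such that, for all $L\ge L_0$ and $p\in[p_0,1/2]$, almost surely $\limsup_t|X_t-x^*(p)|\le\varepsilon$.

(b) If $\kappa>1$, there is $L_0(\gamma,\kappa,\varepsilon)$ such that, for all $L\ge L_0$ and **all** $p\in(0,1/2]$, almost surely
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{|X_t-x^*(p)|}{t}\le\varepsilon .$$

The logarithmic average in (b) gives equal weight to each doubling of the population. Part (b) lets us fix everyone's behavior first and shrink the minority afterwards. It therefore covers $p\ll1/L$, where a typical agent never meets a member by chance. The following corollary is immediate from Theorems 3 and 4(b).

**Corollary 2.** *(The capture threshold)* Let $\kappa>1$ and $\gamma'=1$. Let $p\to0$ and then $L\to\infty$. The upper and lower logarithmic averages of $X_t$ both tend to $x^*(0)$, which is positive if and only if
$$\gamma<\frac{\kappa}{\kappa+1}.$$
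If $\gamma\ge\kappa/(\kappa+1)$, they tend to zero for every $\gamma'$.

For example, take $\gamma=1/4$ and $L$ large. An arbitrarily small non-opportunistic minority that is twice as gregarious as the majority receives about $5/7$ of the majority's links, although no majority agent prefers members.

The threshold can be written as $\omega+\omega\kappa>1$. The first term accounts for links to members that are copied from tolerant friends, and the second for those copied from members.

## V. Discussion and Future Extensions

### A. Network prediction

In a fully homophilic society, the average popularity of a type does not depend on its size. In a captured society, the average popularity of a member is of order $1/p$. A large share of links from outsiders therefore need not indicate that outsiders value a group more.

### B. Policy design

A platform that controls meetings can prevent capture without observing types. By Theorem 3, for large $L$ the share of a vanishing minority is negligible once strangers make up a fraction $\kappa/(\kappa+1)$ of the meetings. For $\kappa>1$, Theorem 4 shows that no smaller fraction protects the majority against a non-opportunistic minority.

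### C. Open cases

We have not determined the exact share when $\gamma'<1$ and $K/L$ stays bounded. Members' friend sets may then overlap heavily, and the ceiling may not be attained. We also do not know whether the time average in Theorem 4(b) can be removed, or whether (b) holds at $\kappa=1$.

## Appendix A: Preliminaries

Throughout, $o(1)$ denotes a term that tends to zero almost surely as the date tends to infinity, with all parameters fixed. Let $\mathcal F_t$ be the history up to the end of date $t$.

Call $v+v^{1/4}$ the *deadline* of agent $v$. A quantity attached to $v$ is *prompt* if it is determined by that deadline. A tolerant agent $v\ge2$ stops at date $v+L-1$, so its search is prompt for $v\ge L^4$. Finitely many early agents affect none of our averages.

Almost surely, at least $3pt/4$ members precede each large date $t$. At such a date, a searching member links with probability at least $p/2$, because its pool contains only members. By the Borel–Cantelli lemma, every agent stops, and all but finitely many stop by their deadlines.

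### The stranger graph

Put $V_t=\{v:t/\log t\le v\le t-\sqrt t\}$. The deadlines of these agents precede $t$. Let $\Gamma$ consist of the links $v\to w$ such that $w\in V_v$ and $v$ met $w$ as a stranger by its deadline. Let $\Gamma_j(v)$ be the set of agents reachable from $v$ in at most $j$ steps of $\Gamma$.

A link to a stranger is uniform over the strangers of an acceptable type, and an agent has at most $(K+1)^2$ non-strangers. Averaging over the type of $v$, we get, for all large $v$ and every $\mathcal F_{v-1}$-measurable set $A\subseteq V_v$,
$$\mathbb P(v\text{ has a }\Gamma\text{-link into }A\mid\mathcal F_{v-1})\le3K|A|/v. \tag{3}$$

**Lemma 1.** Let $\delta=1/(24K)$ and fix $j$. Statements (b)–(d) hold almost surely.

(a) If $Z_v\in[0,1]$ are prompt, then for large $t$,
$$\mathbb P\Big(\Big|\sum_{v\le t}\big(Z_v-\mathbb E[Z_v\mid\mathcal F_{v-1}]\big)\Big|>t^{3/4}\Big)\le e^{-t^{1/5}}.$$
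In particular, the sum is almost surely $o(t)$.

(b) For all large $t$, each $w\ge t^{1-\delta}$ is reachable in $\Gamma$ from at most $2t^{7/8}$ agents born by $t$.

(c) If membership in $A$ is prompt and $A$ has upper density $\beta$, then $\{v:\Gamma_j(v)\cap A\ne\emptyset\}$ has upper density at most $(4K)^j\beta$.

(d) For $v$ in a set of density one, the $\Gamma$-paths of length at most $j$ from $v$ have distinct endpoints.

*Proof.* (a) Within each residue class modulo $\lfloor t^{1/4}\rfloor+1$, the terms are martingale differences. Apply Azuma's inequality to each class.

(b) Let $I(s)$ count the agents born by $s$ from which $w$ is reachable. By (a), a union bound over $w\le s$, and (3), for all large $w$ and $w\le s\le t$,
$$I(s)\le2t^{3/4}+\sum_{w<v\le s}3K\,I(v-1)/v .$$
Gronwall's inequality gives $I(t)\le2t^{3/4}(t/w)^{3K}\le2t^{7/8}$.

(c) By (a) and (3), the upper densities satisfy $\beta_{j+1}\le\beta+3K\beta_j$.

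(d) We use induction on $j$. If the property fails at $v$ for $j+1$, then either it fails for $j$ at a $\Gamma$-friend of $v$, or two $\Gamma$-friends $w,w'$ have $\Gamma_j(w)\cap\Gamma_j(w')\neq\emptyset$. The first case has density zero by (c). Given $w$, part (b) leaves only $o(v)$ choices of $w'$. So the second case has conditional probability $o(1)$, and density zero by (a). ∎

When $\gamma'=1$, part (a) also shows that all members outside a set of density zero have all $K$ of their links in $\Gamma$.

### The ideal search

Freeze the network at the end of date $t-1$. Let $\xi_1=1$, let $\xi_2,\dots,\xi_L$ be Bernoulli($\gamma$), and let $S_1,\dots,S_L$ be uniform on $V_t$, all independent. At step $k$, the *ideal search* adds $S_k$ to its friend set if $\xi_k=1$, and adds a uniform element of its pool otherwise. Write $\mathbb P_t$ and $\mathbb E_t$ for its law given $\mathcal F_{t-1}$.

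For large $t$, every agent within distance $L$ of $V_t$ was born before $t-\sqrt t/2$ and has stopped. Hence the pool after step $i$ has at least $L-i+1$ elements. Moreover, the uniform laws on $V_t$ and on the strangers differ by $o(1)$ in total variation. So the true search of a tolerant agent $t$ is within total variation $o(1)$ of the ideal search.

By Lemma 1(a), we may therefore compute long-run averages over tolerant agents by averaging $\mathbb E_t$. We do so below without further comment.

## Appendix B: Proofs of Theorem 1 and Corollary 1

Assume $\varepsilon\le1/4$ and let $C$ be large. The hypothesis gives $K\ge CL$ and $L\ge C$. Put
$$n=\lfloor\varepsilon L\rfloor\ge\varepsilon L/2,\qquad a=\lfloor\omega\mu/4\rfloor\ge\omega\mu/8 .$$
Let $\mathcal M$ be the event that the search has a member friend after step $2n$.

*Step 1: one member leads to many.* Once the search has a member friend, its pool contains at least $K-L$ members and at most $L^2$ tolerant agents. Each further step then picks a member from the pool with conditional probability at least $(1-\varepsilon)\omega\mu/L$. Given $\mathcal M$, the number of such picks after step $2n$ dominates a binomial variable with mean at least
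$$(1-2\varepsilon)(1-\varepsilon)\omega\mu\ge3\omega\mu/8. \tag{4}$$

Call a tolerant agent $v$ a *carrier* if $\mathcal M$ occurs and it makes at least $a$ such picks. Let $\Lambda(v)$ consist of the first $a$ of them. By Chebyshev's inequality,
$$\mathbb P_t(\text{carrier})\ge(1-\varepsilon)\mathbb P_t(\mathcal M). \tag{5}$$
The first friend is a member with probability $p-o(1)$, so the carriers have lower density $z>0$.

*Step 2: carriers follow different members.* Each of these picks is uniform over at least $K/2$ members. So the probability that $t$ is a carrier and $\Lambda(t)$ contains a given member is at most $(2a/K)\mathbb P_t(\mathcal M)\le(4a/K)\mathbb P_t(\text{carrier})$. The bounded prompt variables
$$U_t=\frac{\mathbf 1\{t\text{ is a carrier}\}}t\sum_{\text{carriers }u\in V_t}\Big(|\Lambda(t)\cap\Lambda(u)|-\frac{4a^2}K\Big)$$
therefore satisfy $\mathbb E[U_t\mid\mathcal F_{t-1}]\le o(1)$. Lemma 1(a) and partial summation give $\sum_{v\le t}vU_v\le o(t^2)$. Since $z>0$, the sets $\Lambda$ of two independent uniform carriers in $V_t$ have mean overlap at most $4a^2/K+o(1)$.

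*Step 3: carriers reproduce.* Let $N$ count the $k\le n$ for which $\xi_k=1$ and $S_k$ is a carrier. Let $Y\le Na$ be the size of the union of their sets $\Lambda(S_k)$. Since $2na/K\le\varepsilon/2$, Step 2 and Bonferroni's inequality give $\mathbb E_t[Y\mid N]\ge(1-\varepsilon)Na$ for large $t$.

After step $n$, and until a member is picked, the pool has at most $L^2$ elements and contains these $Y$ members. Put $b=\omega na/L^2\le1$. Given the first $n$ steps, with $N\ge1$, the probability of $\mathcal M$ is at least
$$1-e^{-bY/a}\ge\frac Y{Na}\,(1-e^{-bN}),$$
by concavity. Now $N$ dominates a Binomial$(n,\gamma z-o(1))$ variable, and $1-e^{-b}\ge b/2$. Hence
$$\mathbb P_t(\mathcal M)\ge(1-\varepsilon)(1-e^{-\rho z})-o(1),\qquad\rho=\gamma nb/2\ge\varepsilon^2C/64. \tag{6}$$

We have $(1-p)(1-\varepsilon)^2\ge9/32$ and $1-e^{-u}\ge u/(1+u)$. So (5) and (6) give
$$z\ge\frac9{32}\cdot\frac{\rho z}{1+\rho z}.$$
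As $z>0$, this forces $z\ge9/32-1/\rho\ge1/4$.

Returning to (6), we get $\mathbb P_t(\mathcal M)\ge1-2\varepsilon$ for large $t$. By (4), the expected number of member friends is then at least $(1-5\varepsilon)\omega\mu$. Replacing $\varepsilon$ by $\varepsilon/5$ proves Theorem 1.

The lower bound in Corollary 1 follows because $\mu\ge L/2$ and $K/(K+L^2)\ge1-\varepsilon$. For the upper bound, the expected number of member friends is always at most $(\omega+p+o(1))L$. ∎

## Appendix C: Proof of Theorem 2

Let $\lambda=\max\{K/L,8\}$. Set $f(v)=1$ if $v$ is a member, if $v<L^4$, or if $v$ has a friend born after $v-\sqrt v/2$. Otherwise let $f(v)$ be the sum of $f$ over the friends of $v$, divided by $\lambda L$. Then $f\in[0,1]$ is prompt, and its sum over the friends of any $v$ is at most $\lambda Lf(v)$.

Let $\varphi_t$ be the mean of $f$ on $V_t$, and let $F_i$ be the sum of $f$ over the friends after step $i$. We show that
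$$\mathbb E_tF_L\le3L\varphi_t+o(1). \tag{7}$$

Call step $i$ *rich* if $\xi_i=1$ and $S_i$ has at least $L/2$ links in $\Gamma$. By Markov's inequality, a tolerant agent has fewer such links with probability at most $2\omega+o(1)$. So the steps are independently rich, each with probability at least $q=1-3\omega-p-o(1)$.

By Lemma 1(b), the sets $\Gamma_1(S_i)$ are disjoint with probability $1-o(1)$. Fix $k$, and let $s_i$ count the rich steps up to $i$ other than step $k$. On the event of disjointness, the pool after step $i$ has size at least
$$P_i=\max\{L-i+1,\ s_iL/2-i\}.$$
The sum of $f$ over this pool is at most $\lambda LF_i$. Conditioning on all the $\xi_i$ and $S_i$ and unrolling the resulting recursion gives
$$\mathbb E_tF_L\le\varphi_t\sum_{k=1}^L\mathbb E_t\Pi_k+o(1),\qquad\Pi_k=\prod_{i=k}^{L-1}\Big(1+(1-\xi_{i+1})\frac{\lambda L}{P_i}\Big).$$
Here we used that $\Pi_k$ is independent of $S_k$.

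Suppose first that $s_{\lfloor L/2\rfloor}\ge3$. Then $P_i\ge(s_i+1)L/8$ for all $i$. The process
$$(s_m+1)^{-1/2}\prod_{i=k}^{m-1}\Big(1+(1-\xi_{i+1})\frac{8\lambda}{s_i+1}\Big),\qquad m\ge k,$$
is a supermartingale, because its expected one-step factor is at most $1+(8\omega\lambda-q/4)/(s_m+1)\le1$. So this case contributes at most $\sqrt L\,\mathbb E_t(s_k+1)^{-1/2}\le\sqrt{L/(qk)}$ to $\mathbb E_t\Pi_k$.

Otherwise, use $P_i\ge L-i+1$ and take a union bound over the two steps that may be rich. At least $L/2-4$ steps in the first half must fail to be rich, and each gives a factor at most $1-q+2\omega\lambda\le1/100$. The other steps together give at most $\prod_{j\le L}(1+L/j)\le4^L$. This case contributes at most $L^2\,4^L\,100^{4-L/2}$, which tends to zero as $L\to\infty$.

Summing over $k$ proves (7) for large $L$. It follows that $\mathbb E[f(t)\mid\mathcal F_{t-1}]\le p+3\varphi_t/8+o(1)$, so $\limsup\varphi_t\le8p/5$. The number of member friends is at most $F_L$, so (7) gives $\limsup X_t\le5p$. ∎

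## Appendix D: Proofs of Theorems 3 and 4(a)

### Clocks

Give each agent $w$ an independent exponential clock $E_w$ of mean $L$, started when $w$ enters the pool. In the ideal search, a stranger step takes no time. A pool step waits for the first clock in the pool to ring and picks its owner.

By memorylessness, this does not change the law of the search. The wait is $L/|\text{pool}|$ times a standard exponential variable independent of the past and of all the $\xi_i,S_i$. Let $\tau_k$ be the time of step $k$.

Fix $r$ and an acyclic subgraph $H$ of the frozen network. Let $H^j(v,w)$ count the $H$-paths of length $j$ from $v$ to $w$. A path $w_0\to\dots\to w_j$ is *$\sigma$-open* if $j=0$ or $E_{w_1}+\dots+E_{w_j}<\sigma$. The *ball* $\mathcal B(v,\sigma)$ is the set of endpoints of $\sigma$-open $H$-paths of length at most $r$ from $v$. Induction along a path shows that, for $k\le m$,
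$$\xi_k=1,\ \ \tau_m-\tau_k\ge\sigma\quad\Longrightarrow\quad\mathcal B(S_k,\sigma)\subseteq\{\text{friends after step }m\}. \tag{8}$$

**Lemma 2.** Given $\kappa,r,\bar\sigma$ and $\eta\in(0,1)$, there is $R\ge1$ such that the following holds for every $B$, once $L$ is large in terms of these constants. If at most $B$ $H$-paths of length at most $r$ lead from $v$ to $w$, and $0\le\sigma\le\bar\sigma$, then
$$\mathbb P\big(w\in\mathcal B(v,\sigma),\ |\mathcal B(v,\sigma)|\le R\big)\ge(1-\eta)\sum_{j=0}^r\frac{(\sigma/L)^j}{j!}H^j(v,w).$$

*Proof.* Put $u=\sigma/L$. We may assume that the distance from $v$ to $w$ is some $j\le r$. A shortest path $\pi$ is open with probability at least $e^{-u}u^j/j!$.

Condition on the clocks of $\pi$, and split any other open path at its last vertex on $\pi$. Each later vertex has a clock below $\sigma$ with probability at most $u$. So the conditional mean of $|\mathcal B|$ is at most $(r+1)\sum_{i=0}^r(\kappa\bar\sigma)^i$. Let $R$ be $2/\eta$ times this bound. Then $\mathbb P(|\mathcal B|>R\mid\pi\text{ open})\le\eta/2$.

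Two distinct shortest paths involve at least $j+1$ clocks, so both are open with probability at most $u^{j+1}$. By Bonferroni's inequality, the left side of the claim is at least
$$(1-\eta/2)e^{-u}H^j(v,w)u^j/j!-B^2u^{j+1}.$$
Longer paths contribute at most $Bu^{j+1}$ to the right side. Since $u\le\bar\sigma/L$, the claim follows. ∎

### A monotone recursion

Let $D(y)=\kappa-(\kappa-1)y$. Starting from $x_0=y_0=0$, define
$$\theta_n=\frac\omega{D(y_n)},\qquad y_{n+1}=\frac{\gamma(1-p)}{1-\theta_ny_n},\qquad x_{n+1}=\frac{\gamma p+\theta_ny_{n+1}x_n}{1-\theta_n\kappa}.$$
The map $y_n\mapsto y_{n+1}$ is increasing and preserves $[0,1]$. Its fixed points are the $y$ for which $1-y$ solves (2). Hence $y_n\uparrow y^*=1-x^*(p)$. By Dini's theorem, the convergence is uniform for $p\in[0,1/2]$.

Put $\theta^*=\omega/D(y^*)$. Equation (2) reads $x^*\big(1-\theta^*(\kappa+y^*)\big)=\gamma p$. Since $y^*\ge\gamma/2$, for $p>0$ we obtain
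$$\theta_ny_n\le\theta_n\kappa\le\frac\kappa{\kappa+\gamma/2}<1. \tag{9}$$
The same identity shows that $x_n\uparrow x^*(p)$. By Dini's theorem again, this is uniform for $p\in[p_0,1/2]$.

We say that an event of the ideal search holds *with overwhelming probability* (w.o.p.) if there are $c>0$ and $L_0$, independent of $p$ and $\gamma'$, such that the following holds for $L\ge L_0$. Almost surely, for all large $t$, the event fails with probability at most $e^{-cL}$, both under $\mathbb P_t$ and conditionally on $\{\xi_k=1,S_k=v\}$ for any single $k$ and any $v\in V_t$.

**Lemma 3.** The following hold for every $n$.

(i) For each $\varepsilon>0$ there is $d$, independent of $L,p,\gamma'$, such that w.o.p., for all $m\le L$, the friends after step $m$ include at least $y_nm-\varepsilon L$ tolerant agents of $\bigcup_{k:\xi_k=1}\Gamma_{d-1}(S_k)$. If $\gamma'=1$, they also include at least $x_nm-\varepsilon L$ members of this set.

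(ii) For each $\eta\in(0,1)$, w.o.p., $\tau_m-\tau_k\ge\theta_n\log(m/k)-\eta$ whenever $\eta L\le k\le m\le L$.

*Proof.* Statement (i) is trivial for $n=0$.

*From (i) to (ii).* On the event in (i), the pool after step $i$ has at most $L(D(y_n)i+\kappa\varepsilon L)$ elements. So, with independent standard exponential variables $e_i$,
$$\tau_m-\tau_k\ge\sum_{i=k}^{m-1}\frac{(1-\xi_{i+1})e_{i+1}}{D(y_n)i+\kappa\varepsilon L}.$$
For small $\varepsilon$, the sum has mean at least $\theta_n\log(m/k)-\eta/2$. Its weights are at most $1/(\eta L)$, so conditioning on one $\xi_i$ changes the mean by $O(1/L)$. Bernstein's inequality and a union bound over $k,m$ give (ii).

*From (i) and (ii) to (i) for $n+1$.* Given $\varepsilon$, we choose $r$ large, then $\eta$ small, then $L$ large. Take $d$ from (i) with accuracy $\eta$, and put $y=(y_n-\eta)_+$ and $x=(x_n-\eta)_+$. Let $H$ consist of the links $v\to w$ of the network with $w\in\Gamma_d(v)$.

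Call a tolerant agent *good* if it has at least $yL$ $H$-links to tolerant agents and, when $\gamma'=1$, at least $xL$ $H$-links to members. Call a member good if $\gamma'<1$ or all its $K$ links are in $\Gamma$. By (i), the agents that are not good have upper density at most $e^{-cL}$.

Call $v$ *clean* if all of $\Gamma_{dr}(v)$ is good and the $\Gamma$-paths of length at most $dr$ from $v$ have distinct endpoints. By Lemma 1(c) and (d), the unclean agents have upper density at most $(4K)^{dr}e^{-cL}$, which tends to zero as $L\to\infty$.

An $H$-path of length at most $r$ from a clean $v$ to $w$ is a subsequence of the unique $\Gamma$-path of length at most $dr$ from $v$ to $w$. So Lemma 2 applies with $B=2^{dr}$ and $\bar\sigma=\log(1/\eta)$. For $j\le r$, the number of $H$-paths of length $j$ from a clean agent is at least:

- $(yL)^j$, from a tolerant agent to tolerant agents;
- $\sum_{i<j}(yL)^i\,xL\,K^{j-1-i}$, from a tolerant agent to members, if $\gamma'=1$;
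- $K^j$, from a member to members, if $\gamma'=1$.

Fix $m$. For $\eta L\le k\le m$, put $\sigma_k=(\theta_n\log(m/k)-\eta)_+$. Retain the ball $\mathcal B(S_k,\sigma_k)$ if $\xi_k=1$, $S_k$ is clean, and the ball has at most $R$ elements. Discard the conditioned index, if there is one.

Since $\int_0^1\log^j(1/s)\,ds=j!$, for each fixed $j$ we have
$$\frac1L\sum_k\frac{\sigma_k^j}{j!}-\frac mL\,\theta_n^j\longrightarrow0$$
as $L\to\infty$ and then $\eta\to0$, uniformly in $m$ and $p$. Apply Lemma 2 with the path counts above. Up to an error of $\varepsilon L/2$, the retained balls contain in expectation, counted with multiplicity, at least
$$m\gamma(1-p)\sum_{j\ge0}(\theta_ny_n)^j=my_{n+1}$$
tolerant agents. If $\gamma'=1$, then up to the same error they also contain at least
$$\frac{m\gamma p}{1-\theta_n\kappa}+\frac{m\gamma(1-p)\theta_nx_n}{(1-\theta_ny_n)(1-\theta_n\kappa)}=mx_{n+1}$$
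members. By (9), the error from truncating these series at $r$ is small uniformly in $p$.

By Lemma 1(b), the sets $\Gamma_{dr}(S_k)$ are disjoint with probability $1-o(1)$. On this event the balls are disjoint and use different clocks. Their contributions can therefore be coupled with independent variables in $[0,R]$. By Hoeffding's inequality, w.o.p. each total is at least its mean minus $\varepsilon L/2$.

By (ii) and (8), w.o.p. all retained balls consist of friends after step $m$. A union bound over $m$ proves (i) for $n+1$, with $dr+1$ in place of $d$. ∎

Taking $m=L$ in (i) gives $\limsup X_t\le1-y_n+\varepsilon+e^{-cL}$. When $\gamma'=1$, it also gives $\liminf X_t\ge x_n-\varepsilon-e^{-cL}$. The uniform convergence of $y_n$ and $x_n$ proves Theorems 3 and 4(a). ∎

## Appendix E: Proof of Theorem 4(b)

The additive errors of Lemma 3 can be much larger than $p$. To handle arbitrarily small $p$, we construct a weight whose errors are multiplicative. Its average is bounded, but grows whenever the minority's share is too small.

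Write $x=x^*(0)$. By Theorems 3 and 4(a) and the continuity of $x^*$, it suffices to prove the following for every $\varepsilon>0$. There are $p_0$ and $L_0$ such that, for $p\le p_0$ and $L\ge L_0$, the lower logarithmic average of $X_t$ is at least $x-2\varepsilon$.

We may assume $\varepsilon<x$. Put
$$\theta=\frac\omega{1+(\kappa-1)x}=\frac{\kappa-\gamma}{\kappa^2},\qquad\theta'=\frac\omega{1+(\kappa-1)(x-\varepsilon/2)}.$$
Since $\kappa>1$, we have $\theta<\theta'<1$. Also,
$$\frac\gamma\kappa\int_0^1s^{-\kappa\theta}ds=1,\qquad g:=\frac\gamma\kappa\int_{1-\varepsilon/4}^1\big(s^{-\kappa\theta'}-s^{-\kappa\theta}\big)ds>0. \tag{10}$$
We choose constants in this order: $r$ large, $\eta$ small, $R$ from Lemma 2 with $\bar\sigma=\log(1/\eta)$, $p_0$ small, and $L_0$ large. None of them depends on $p$.

*Step 1: a small share lengthens the search.* Let $k_1=\lceil(1-\varepsilon/4)L\rceil$. Let $\mathcal A$ be the event that the search has at most $(x-\varepsilon)L$ member friends after step $k_1$. On $\mathcal A$, it has at most $(x-3\varepsilon/4)L\le(x-\varepsilon/2)i$ member friends after each step $i\ge k_1$. Its pool then has at most $iL\omega/\theta'$ elements.

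Let $\mathcal I=\{k\ge\eta L:\theta\log(L/k)\ge2\eta\}$. For $k\in\mathcal I$, put
$$\sigma_k=\begin{cases}\theta'\log(L/k)-\eta&\text{if }k>k_1\text{ and }\mathcal A\text{ occurs},\\ \theta\log(L/k)-\eta&\text{otherwise.}\end{cases}$$
Thus $\eta\le\sigma_k\le\bar\sigma$. Let $\mathcal E$ be the event that $\tau_L-\tau_k\ge\sigma_k$ for all $k\in\mathcal I$.

For $p\le p_0$, the event $\mathcal E$ holds w.o.p. The bounds involving $\theta$ follow from Lemma 3(ii), since $\theta_n$ is arbitrarily close to $\theta$ for large $n$ and small $p_0$. Those involving $\theta'$ follow from the pool bound on $\mathcal A$, by the same application of Bernstein's inequality.

*Step 2: the weight.* Divide the dates into *epochs* $[T_i,T_{i+1})$, where $T_0=L^4$ and $T_{i+1}=T_i^{1+\delta}$. Choose $J>r$ with $(1-\eta)^{J-r}\le\eta p$. We define a new subgraph $H$ and a new weight $f\in[0,1]$, in order of birth. Agents born before $T_0$ get weight $1$ and no $H$-links.

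For a member $v$, let $\ell(v)$ be the largest $j\le J$ with these two properties:

- there are $K^j$ $\Gamma$-paths of length $j$ from $v$;
- the $\Gamma$-paths of length at most $j$ from $v$ have distinct endpoints, all in the epoch of $v$.

Set $f(v)=(1-\eta)^{J-\ell(v)}$. Put all links of $v$ in $H$ if $\ell(v)>r$, and none otherwise.

For a tolerant $v$, call a set of its friends *admissible* if:

- its elements lie in the epoch of $v$ and are reachable from $v$ in $\Gamma$;
- no agent is reachable in at most $r$ steps of $H$ from more than $R$ of its elements.

Choose an admissible set $A$ of maximal weight, breaking ties by a fixed rule. Put the links from $v$ to $A$ in $H$, and set $f(v)=K^{-1}\sum_{w\in A}f(w)$.

These definitions are prompt. The $H$-friends of a member also satisfy both admissibility conditions. So at most $B=(r+1)R^r$ $H$-paths of length at most $r$ join any two agents.

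Write $Hf(v)=\sum_wH(v,w)f(w)$, and let $v\ge T_0$. If $v$ is tolerant, then $Hf(v)=Kf(v)$. If $v$ is a member with $\ell(v)>r$, its friends have $\ell\ge\ell(v)-1$, so $Hf(v)\ge(1-\eta)Kf(v)$. Every other member has $f(v)\le\eta p$. In all cases $Hf\ge K((1-\eta)f-\eta p)$. Since out-degrees are at most $K$, iteration gives
$$H^jf\ge K^j\big((1-\eta)^jf-j\eta p\big). \tag{11}$$

Let $\varphi_t$ be the mean of $f$ on $V_t$. Call $t\in[T_i,T_{i+1})$ *late* if $t\ge T_i(\log T_i)^{J+2}$. The dates up to $T$ that are not late have $\sum1/t=O((\log\log T)^2)$, so they do not affect logarithmic averages.

For large late $t$ and $v\in V_t$, the set $\Gamma_J(v)$ lies in the epoch of $t$. By Lemma 1 and the remark after it, all but $o(t)$ members of $V_t$ then have weight $1$. Hence $\varphi_t\ge p/2$, and (11) gives
$$\frac1{|V_t|}\sum_{v\in V_t}H^jf(v)\ge(1-3r\eta)K^j\varphi_t\qquad(j\le r). \tag{12}$$

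*Step 3: growth of the weight.* Let $t$ be large and late. For $k\in\mathcal I$ with $\xi_k=1$, put $\mathcal B_k=\mathcal B(S_k,\sigma_k)$.

The epoch of $t$ begins after $t^{1-\delta}$, and reachability in $H$ implies reachability in $\Gamma$. By Lemma 1(b), with probability $1-o(1)$ no agent is within $2r$ steps of $H$ from two different $S_k$. Suppose that this holds and that $\mathcal E$ occurs. By (8), the union of those $\mathcal B_k$ with at most $R$ elements is then admissible for $t$. Therefore
$$\mathbb E_tf(t)\ge\frac1K\sum_{k\in\mathcal I}\sum_wf(w)\,\mathbb P_t\big(\xi_k=1,\ w\in\mathcal B_k,\ |\mathcal B_k|\le R,\ \mathcal E\big)-o(1).$$

Condition on $\xi_k=1$ and $S_k=v$, and first ignore $\mathcal E$. For $k\le k_1$, the radius $\sigma_k$ is deterministic and Lemma 2 applies.

For $k>k_1$, condition also on the first $k_1$ steps. These are independent of $(\xi_k,S_k)$, determine $\sigma_k$, and involve the clocks of at most $(K+1)^2$ agents. By Lemma 1(b), for all but $o(t)$ choices of $v$, none of these agents is reachable from $v$ in $H$. So Lemma 2 applies again, with an additive error $o(1)$ after averaging over $v$.

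The bound from Lemma 2 is either zero or at least $(1-\eta)(\eta/L)^r/r!$. The event $\mathcal E$ fails with conditional probability at most $e^{-cL}$. So for large $L$, imposing $\mathcal E$ costs at most a further factor $1-\eta$. Using (12), we obtain
$$\mathbb E_tf(t)\ge(1-\eta)^2(1-3r\eta)\,\varphi_t\;\mathbb E_t\bigg[\frac\gamma K\sum_{k\in\mathcal I}\sum_{j=0}^r\frac{(\sigma_kK/L)^j}{j!}\bigg]-o(1).$$

The expression in brackets takes one value off $\mathcal A$ and another on $\mathcal A$, and both are Riemann sums. Let $L\to\infty$, then $\eta\to0$, then $r\to\infty$. By (10), the two values tend to $1$ and $1+g$. Agent $t$ is tolerant with probability at least $1-p_0$. We can therefore fix the constants, in the stated order, so that for all large late $t$,
$$\mathbb E[f(t)\mid\mathcal F_{t-1}]\ge\big(1+g\,\mathbb P_t(\mathcal A)-g\varepsilon\big)\varphi_t. \tag{13}$$
The $o(1)$ term has been absorbed using $\varphi_t\ge p/2$.

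*Step 4: the average weight cannot keep growing.* Let $\Phi_t=\sum_{v\le t}f(v)$ and $c_0=p(1-\eta)^J/2$. Every member has weight at least $(1-\eta)^J$. So for large $t$ we have $c_0t\le\Phi_t\le t$ and $\varphi_t=\Phi_t/t+o(1)\ge c_0$. It follows that
$$\log\Phi_t-\log\Phi_{t-1}=(1+o(1))\frac{f(t)}{t\varphi_t},\qquad\log\Phi_T=\log T+O(1).$$
Hence the logarithmic average of $f(t)/\varphi_t$ equals $1$.

Apply Lemma 1(a) to $c_0f(t)/\max\{\varphi_t,c_0\}$ and sum by parts. This shows that $\mathbb E[f(t)\mid\mathcal F_{t-1}]/\varphi_t$ also has logarithmic average $1$. By (13), the upper logarithmic average of $\mathbb P_t(\mathcal A)$ is at most $\varepsilon$.

Finally, the expected fraction of members among the friends of the ideal search is at least $x-\varepsilon-\mathbb P_t(\mathcal A)$. Up to $o(1)$, $X_t$ is the Cesàro mean of these expected fractions. Taking Cesàro means of a bounded sequence changes its logarithmic average up to $T$ by $O(1/\log T)$. So the lower logarithmic average of $X_t$ is at least $x-2\varepsilon$. ∎
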